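\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Op}{O_{\mathrm{p}}}

\title{A nonparametric representation theorem for asymptotically linear estimators, super-efficient or not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative and other adaptive estimators of causal effects can have asymptotic variance below the efficiency bound. We describe what such estimators estimate. Consider any real-valued estimator, based on independent and identically distributed data, that is asymptotically linear at each distribution in an arbitrary model. From the estimator alone we construct countably many parameters, defined at all distributions on the sample space. Each has an estimator whose error is sub-Gaussian at rate $n^{-1/2}$ under every distribution and at every sample size, and which is regular and nonparametrically efficient at every point of the model. The original estimator is asymptotically equivalent to a consistent selection among these efficient estimators, as in Hodges' example. The construction also shows that a bounded parameter with uniformly $O(1/n)$ mean squared error on some model extends to all distributions with no loss in rate. A second countable family of parameters has assumption-free, finite-sample confidence intervals, of which the selected one is asymptotically almost as short as the original Wald interval. These guarantees concern the constructed parameters. At each point of the model, the selected parameter equals the original target with probability tending to one.
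\end{abstract}
{\bf Key words:} super efficiency, asymptotic linearity, efficient influence function, oracle parameter, honest confidence intervals, average treatment effect

\section{Introduction}

When some units are very unlikely to be treated, efficient estimators of the average treatment effect (ATE) are highly variable. Collaborative targeted minimum loss estimation (CTMLE) responds by letting the outcome regression decide how much adjustment the propensity score should supply \citep{vdLG10}. \citet{BCvdL19} regress the treatment on the fitted outcome regression alone. Under regularity conditions, their estimator is asymptotically linear with a variance that is generally below the nonparametric efficiency bound. They note that the estimator is irregular, and that its confidence intervals undercover in simulations.

Two questions follow. Where does the gain in variance come from? Is there anything for which such an estimator supports reliable inference? For Hodges' estimator of a normal mean the answers are plain. It chooses between the sample mean, which is efficient for the mean, and the constant zero, which is efficient for the parameter that is identically zero. It gains where the two parameters coincide. The estimator of \citet{BCvdL19} looks quite different. It involves no test and no list of candidates, and its dimension reduction varies over a continuum.

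The classical theory bounds the size of the set on which an estimator can gain. In smooth parametric models this set is Lebesgue null \citep{LeCam53,Bahadur64}, and for asymptotically normal estimators of a single parameter it is countable \citep{Vovk09}. Structural results in general models, such as those of \citet{Klaassen87} and \citet{vdV91}, start from estimators that behave regularly under local perturbations. The closest work to ours is adaptive debiased machine learning \citep{vdLCLvdL23}. There, estimators built from a data-driven working model are shown, under approximation and rate conditions, to be regular and efficient for an oracle projection parameter. That parameter depends on the true distribution and agrees with the target there.

In this work we prove a converse. For independent and identically distributed data, \emph{every} real-valued estimator that is asymptotically linear at each point of a model is asymptotically a consistent selection among efficient estimators of a fixed, countable list of parameters. The model may be infinite-dimensional or undominated. We assume no smoothness of the target, no rate for the remainder, and nothing about how the estimator is computed.

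The parameters on the list are much better behaved than the target. With continuous confounders, the ATE cannot be estimated uniformly consistently in the nonparametric model \citep{RobinsRitov97}, and pathwise differentiability does not by itself give root-$n$ estimability \citep{RitovBickel90}. Each of our parameters can be estimated with sub-Gaussian error of order $n^{-1/2}$, at every sample size, uniformly over \emph{all} distributions. Thus the conditions that justify an estimator can be moved out of the validity of the inference and into the interpretation of the estimand. Assumption-lean inference \citep{VD22} has a similar aim, but still requires rates for nuisance estimators. Data-adaptive targets \citep{Hubbard16,RWG19} can avoid such rates, but change with the sample. Our parameters depend neither on the data nor on the sample size.

\section{Background}

\subsection{The treatment-specific mean and its collaborative estimator}

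Our motivating data unit is $O=(W,A,Y)$, with confounders $W$, a binary treatment $A$ and an outcome $Y\in[0,1]$. Under a distribution $P$, write $\bar Q(w):=\E_P(Y\mid A=1,W=w)$ for the outcome regression and $\bar G(w):=\pr_P(A=1\mid W=w)$ for the propensity score. The treatment-specific mean is $\psi(P):=\E_P\bar Q(W)$. Under the usual causal assumptions the ATE is a difference of two such means. When $\bar G$ is bounded away from zero, the efficient influence function of $\psi$ is
\[
D^*(o\mid \bar Q,\bar G):=\frac{a}{\bar G(w)}\{y-\bar Q(w)\}+\bar Q(w)-\psi(P)\ .
\]
\citet{BCvdL19} replace $\bar G$ by $\bar G(w\mid\bar Q):=\pr_P\{A=1\mid \bar Q(W)=\bar Q(w)\}$. Their Theorem 1 gives conditions under which the resulting CTMLE $T_n$ satisfies
\begin{equation}\label{ctmle}
T_n-\psi(P)=\frac1n\sum_{i=1}^nD^*(O_i\mid\bar Q,\bar G(\cdot\mid\bar Q))+\op(n^{-1/2})\ .
\end{equation}

\subsection{Large-sample and finite-sample guarantees}

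For the general theory, $O_1,\dots,O_n$ are independent draws from a distribution $P$ on an arbitrary measurable space. We write $\PP$ for the set of all distributions on that space, $P_n$ for the empirical distribution, and $Pf:=\int f\,dP$. A model is any subset $\M\subset\PP$, and a target is any map $\psi:\M\to\R$. An estimator is a sequence $T_n$ of real measurable functions of $O_1,\dots,O_n$. It is \emph{root-$n$ consistent} at $P$ if $T_n-\psi(P)=\Op(n^{-1/2})$ under $P$. It is \emph{asymptotically linear} at $P$, with influence function $\phi_P$, if
\[
T_n-\psi(P)=P_n\phi_P+\op(n^{-1/2}),\qquad P\phi_P=0,\qquad \sigma_P^2:=P\phi_P^2<\infty\ .
\]
Both properties concern one fixed distribution and involve no uniformity.

We say that $\tilde P_m\in\PP$ approaches $P$ with score $h$ at speed $t_m\to0$, $t_m>0$, if
\[
\int\Big\{t_m^{-1}\big(d\tilde P_m^{1/2}-dP^{1/2}\big)-\tfrac12h\,dP^{1/2}\Big\}^2\to0\ .
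\]
A parameter $\Psi:\PP\to\R$ is \emph{pathwise differentiable} at $P$ if there is a mean-zero $D\in L^2(P)$, its efficient influence function (EIF), such that $\Psi(\tilde P_m)-\Psi(P)=t_mP(Dh)+o(t_m)$ along every such sequence. An estimator is \emph{efficient} for $\Psi$ at $P$ if it equals $\Psi(P)+P_nD+\op(n^{-1/2})$. By Le Cam's third lemma it is then regular for $\Psi$ at $P$. These terms always refer to the full nonparametric model $\PP$.

Finally, we call $\Psi:\PP\to\R$ \emph{universally estimable} if there are an estimator $S_n$ and a constant $B$ such that
\[
\pr_P\{|S_n-\Psi(P)|>Bxn^{-1/2}\}\le2e^{-x^2}\qquad\text{for all }P\in\PP,\ n\ge1,\ x>0\ .
\]
The mean of a bounded function is the basic example.

\section{Methods}\label{sec:methods}

Let $T_n$ be any estimator. The idea is to follow the center of its sampling distribution as the sample size grows, and to stop once successive sample sizes no longer agree at the root-$n$ scale. If they always agree, we reach the limit of $T_n$.

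Fix a tolerance $j>0$. Put $r_k:=j2^{-k}$, $X_0:=0$, and $X_k:=T_{4^k}$ for $k\ge1$. Let $c_0:=2^{-10}$, and fix a smooth nonincreasing function $\chi$ that equals one on $[0,c_0/2]$ and zero on $[c_0,\infty)$. The construction has the following steps:
\begin{enumerate}
\item {\it locate the estimator}: let $\mu_k(P)$ be the unique root in $\mu$ of the equation $\E_P\arctan\{(X_k-\mu)/r_k\}=0$;
\item {\it compare sample sizes}: let $g_k(P)$ be the probability that $X_k$ and $X_{k+1}$, computed from disjoint blocks of observations, differ by more than $r_k/4$;
\item {\it find the breakdown scale}: set $d_{-1}:=0$ and
\begin{equation}\label{rec}
d_k:=d_{k-1}+2^{-k-1}\big(g_k-\tfrac1{16}-2^kd_{k-1}\big)_+^2\ ,\qquad k\ge0,
\end{equation}
and let $\delta_j(P):=\lim_kd_k$;
\item {\it define the parameter}:
\begin{equation}\label{par}
\Psi_j(P):=\sum_{k\ge0}\chi\{2^k\delta_j(P)\}\,\{\mu_{k+1}(P)-\mu_k(P)\}\ ;
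\end{equation}
\item {\it subsample}: let $k_n$ be the number of integers $k\ge0$ with $9\cdot4^k\le n$; repeat steps 1 and 2 with observations drawn at random without replacement from the data, to obtain $\hat\mu_k$ for $k\le k_n$ and $\hat g_k$ for $k<k_n$; for $k\ge k_n$ set $\hat g_k:=0$ and $\hat\mu_k:=\hat\mu_{k_n}$;
\item {\it compute plug-in estimates}: apply steps 3 and 4 to $(\hat g_k,\hat\mu_k)$, to obtain estimates $\hat\delta_{j,n}$ of $\delta_j(P)$ and $S_{j,n}$ of $\Psi_j(P)$;
\item {\it select}: let $j_n$ be the smallest positive integer $j$ with $\hat\delta_{j,n}\le n^{-1/4}$.
\end{enumerate}
The series (\ref{par}) converges at every $P\in\PP$ (Appendix C). No step refers to a model or to a target.

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that the following hold for every estimator $T_n$.
\begin{enumerate}
\item[(a)] For all $P\in\PP$, $j>0$, $n\ge1$ and $x>0$,
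\begin{align*}
\pr_P\{|S_{j,n}-\Psi_j(P)|>Cjxn^{-1/2}\}&\le2e^{-x^2},\\
\pr_P\{|\hat\delta_{j,n}-\delta_j(P)|>Cxn^{-1/2}\}&\le2e^{-x^2}.
\end{align*}
\item[(b)] Suppose that $T_n$ is root-$n$ consistent at $P$. Then there is a smallest positive integer $j(P)$ with $\delta_{j(P)}(P)=0$, and $\delta_j(P)=0$ for all $j\ge j(P)$. Whenever $\delta_j(P)=0$ we have $\Psi_j(P)=\psi(P)$. Moreover, $\pr_P\{j_n=j(P)\}\to1$.
\item[(c)] Suppose that $T_n$ is asymptotically linear at $P$ with influence function $\phi_P$. Then, for every $j$, $\Psi_j$ is pathwise differentiable at $P$ and $S_{j,n}$ is efficient for $\Psi_j$ at $P$. Whenever $\delta_j(P)=0$, the EIF is $\phi_P$. Consequently,
\[
T_n=S_{j_n,n}+\op(n^{-1/2})\ .
\]
\end{enumerate}
\end{theorem}

If $T_n$ is asymptotically linear throughout a model, the candidates $S_{1,n},S_{2,n},\dots$ are therefore regular and efficient throughout that model, each for its own parameter. The only irregular step is the choice of an integer. The variance of $T_n$ at $P$ is the efficiency bound of $\Psi_{j(P)}$. When $\psi$ is itself differentiable, super-efficiency means that $\psi$ meets at $P$ a parameter on the list that has a smaller bound. The local bias of $T_n$ is the first-order gap between these two parameters.

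The main difficulty lies in part (a). There are about $\log n$ sample sizes to compare, and each comparison contributes an error of order $n^{-1/2}$. Adding these errors loses a factor $\log n$, and a union bound loses $(\log\log n)^{1/2}$. The recursion (\ref{rec}) is a smoothed running maximum. To first order its error is an average of the individual errors with nonrandom weights, and its second-order terms form a geometric series.

Several ingredients are borrowed. Stopping when successive scales disagree is in the spirit of \citet{Lepski90}, although we apply it to the estimand. Formula (\ref{par}) imitates the extension of \citet{Whitney34}, with $\delta_j$ in the role of the distance to a closed set. Step 5 uses subsampling \citep{PolitisRomano94} and robust aggregation of subsample estimates \citep{Minsker19}.

\subsection{Attainable targets and influence functions}

Theorem \ref{thm1} reduces pointwise asymptotics in any model to the study of universally estimable parameters.

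\begin{corollary}\label{cor1}
Let $\M$ be any model and $\psi:\M\to\R$ any target.
\begin{enumerate}
\item[(a)] Some estimator is root-$n$ consistent at every $P\in\M$ if and only if there are universally estimable parameters $\Gamma_j,\Psi_j$, $j=1,2,\dots$, such that the sets $\M_j:=\{P\in\M:\Gamma_j(P)=0\}$ cover $\M$ and $\psi=\Psi_j$ on $\M_j$.
\item[(b)] Given $\{\phi_P:P\in\M\}$, some estimator is asymptotically linear with influence function $\phi_P$ at every $P\in\M$ if and only if the parameters in (a) exist and can be chosen so that each $\Psi_j$ has an estimator that is efficient throughout $\M$, with EIF $\phi_P$ at each $P\in\M_j$.
\end{enumerate}
\end{corollary}

When the original guarantee is uniform, one parameter is enough.

\begin{corollary}\label{cor2}
Suppose that $|\psi(P)|\le B$ and $\E_P\{T_n-\psi(P)\}^2\le B^2/n$ for all $P\in\M$ and $n\ge1$, where $B>0$. Then $\Psi_{24B}$ equals $\psi$ on $\M$, and is universally estimable with a constant that is an absolute multiple of $B$. Its estimator $S_{24B,n}$ equals $T_n+\op(n^{-1/2})$ at every $P\in\M$ at which $T_n$ is asymptotically linear.
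\end{corollary}

Thus a bounded target has minimax mean squared error $O(1/n)$ on a model exactly when it is the restriction of a universally estimable parameter. This is a statistical counterpart of the extension theorems for Lipschitz functions \citep{McShane34} and for private algorithms \citep{BCSZ18}. Here a single extension must serve all sample sizes.

\subsection{Confidence intervals}

By Theorem \ref{thm1}(a) and a union bound, the intervals $S_{j,n}\pm Cj\{\log(4j^2/\alpha)/n\}^{1/2}$ cover $\Psi_j(P)$ simultaneously for all positive integers $j$, with probability at least $1-\alpha$ under every $P$. They remain valid after selection, but can be much longer than a Wald interval. A second use of the recursion (\ref{rec}) gives intervals of almost the Wald length. Let $z_\alpha$ be the $1-\alpha/2$ quantile of the standard normal distribution.

\begin{theorem}\label{thm2}
Let $T_n$ be asymptotically linear at every point of a model $\M$, and fix $\alpha\in(0,1)$ and $\epsilon>0$. There are countably many parameters $\Phi_i:\PP\to\R$, intervals $I_{i,n}$, constants $B_i$ and a selector $i_n$ with the following properties.
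\begin{enumerate}
\item[(a)] For all $i$ and $n$, the length of $I_{i,n}$ is at most $B_in^{-1/2}$, and
\[
\inf_{P\in\PP}\pr_P\{\Phi_i(P)\in I_{i,n}\}\ge1-\alpha\ .
\]
\item[(b)] For each $P\in\M$ there is an index $i(P)$ with $\Phi_{i(P)}(P)=\psi(P)$. With probability tending to one, $i_n=i(P)$ and the length of $I_{i_n,n}$ is at most
\[
2\{(1+\epsilon)z_\alpha\sigma_P+\epsilon\}\,n^{-1/2}\ .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The finite-sample coverage in Theorem \ref{thm2} is for a fixed index and its own parameter. For $\psi$, the selected interval has asymptotic coverage at least $1-\alpha$ at each $P\in\M$, but in general not uniformly. Uniform coverage of $\psi$ is not to be expected from intervals of super-efficient length.

\section{Application to the treatment-specific mean}

First take a model on which some estimator of the treatment-specific mean is efficient and has mean squared error uniformly of order $1/n$. Cross-fitted one-step estimators are the usual example, under strong positivity and uniform rate conditions on the two regressions. Corollary \ref{cor2} gives one parameter that equals the treatment-specific mean on that model. Its estimator has the usual influence function there. It keeps a finite-sample root-$n$ guarantee for the extended parameter when the regressions are arbitrarily rough, and when positivity fails altogether.

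Next take $T_n$ to be the CTMLE, with any choice of regression methods, and let $\M$ be the set of distributions at which (\ref{ctmle}) holds. By Theorem \ref{thm1}, at each $P\in\M$ the function $D^*(\cdot\mid\bar Q,\bar G(\cdot\mid\bar Q))$ is the EIF of one of countably many parameters, and the CTMLE is regular and efficient for that parameter. Theorem \ref{thm2} gives intervals whose length nearly matches the reduced variance.

A countable list can meet the target with a different gradient only rarely. We illustrate this on the logistic fluctuation that a standard TMLE uses. The conclusion is of the same type as the one-parameter theorem of \citet{Vovk09}.

\begin{proposition}\label{prop1}
Let $Y$ be binary, and let $W$ have a positive density on $[0,1]^p$, $p\ge2$. Let $\bar Q,\bar G:[0,1]^p\to(0,1)$ be continuously differentiable, with linearly independent gradients at some interior point. Define $P^{(t)}$ by replacing $\bar Q$ with $\bar Q_t:=\expit(\logit\bar Q+t/\bar G)$. Then, for any estimator, (\ref{ctmle}) holds at $P^{(t)}$ for at most countably many $t\in\R$.
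\end{proposition}

Theorem 1 of \citet{BCvdL19} is conditional, and the proposition does not contradict it. It shows that conditions implying (\ref{ctmle}) fail at all but countably many points of this path, however smooth the regressions are and however they are estimated. The informal statement after their theorem, that the gain is realized at every fixed distribution, therefore cannot hold.

\section{Discussion}

Among asymptotically linear estimators, the mechanism in Hodges' example is the only source of super-efficiency. Whatever dimension reduction an estimator appears to learn, to first order it chooses one parameter from a countable list and estimates that parameter efficiently. The list can be chosen so that inference on each of its members needs no assumption beyond independent sampling from a common distribution.

The results have limits. The parameters depend on the estimator, and have no causal meaning where they differ from the target. In particular, $\delta_j(P)=0$ shows that $T_n$ is stable across sample sizes, not that its limit is the causal effect. The estimators average over all subsamples and our constants are large, so we offer the construction as a structural result rather than as a procedure for data analysis. We have not determined whether $\epsilon$ can be removed from Theorem \ref{thm2}. It would also be useful to find universally estimable extensions of the ATE that have a closed form.

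\appendix
\section*{Appendix A. Standard results}

For a function $f$ of $b\le n$ observations, let $U_nf$ be its average over all ordered $b$-tuples of distinct sample indices. This is the expectation used in step 5. We use the following facts.
\begin{enumerate}
\item[(F1)] We have $\E_PU_nf=P^bf$ and $\var U_nf\le(b/n)\var f$. If $f$ takes values in an interval of length $L$, then $\E_P\exp\{t(U_nf-P^bf)\}\le\exp\{t^2L^2b/(4n)\}$ for all real $t$. Hence $\pr_P(|U_nf-P^bf|\ge y)\le2\exp\{-ny^2/(bL^2)\}$ \citep{Hoeffding48,Hoeffding63}.
\item[(F2)] For fixed $b$ and bounded $f$, $U_nf$ is asymptotically linear with influence function $\sum_{i\le b}\{\E_P(f\mid O_i=o)-P^bf\}$ \citep{Hoeffding48}. This is also the EIF of $P\mapsto P^bf$, because the $b$-fold product of a sequence with score $h$ has score $\sum_{i\le b}h(O_i)$.
\item[(F3)] Let $T_n$ be asymptotically linear at $P$, and let $\tilde P_m$ approach $P$ with score $h$ at speed $t_m$. If $b_m\to\infty$ and $b_m^{1/2}t_m$ is bounded, then under $\tilde P_m$ the variable $b_m^{1/2}\{T_{b_m}-\psi(P)-t_mP(\phi_Ph)\}$ converges in law to $N(0,\sigma_P^2)$. This is Le Cam's third lemma, applied along subsequences on which $b_m^{1/2}t_m$ converges \citep[Section 3.10]{vdVW96}.
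\item[(F4)] Let $P\phi=0$ and $P\phi^2<\infty$, and let $b/n\to\lambda\in(0,1)$. Let $\bar\phi^*$ be the mean of $\phi$ over $b$ observations drawn without replacement from the sample. For almost every data sequence, the conditional law of $b^{1/2}(\bar\phi^*-P_n\phi)$ converges to $N\{0,(1-\lambda)P\phi^2\}$ \citep{Hajek60}. The required Lindeberg condition holds because $\max_{i\le n}\phi(O_i)^2/n\to0$ almost surely.
\end{enumerate}
In Appendices B and C, $C$ and $c$ are positive absolute constants that may change between occurrences. A tail bound $Ce^{-cx^2}$ for all $x\ge1$ becomes a bound $2e^{-x^2}$ for all $x>0$ once the threshold is multiplied by a constant. It therefore suffices to prove bounds of the first form.

\section*{Appendix B. The breakdown scale}

For any sequence $g=(g_0,g_1,\dots)$ in $[0,1]$, let $\delta(g):=\lim_kd_k$, with $d_k$ as in (\ref{rec}). The $k$-th increment lies in $[0,2^{-k-1}]$, so
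\begin{equation}\label{tail}
0\le\delta(g)\le1\qquad\text{and}\qquad0\le\delta(g)-d_k\le2^{-k-1}\ .
\end{equation}

\begin{lemma}\label{lem1}
For each $k\ge0$, let $g_k(P)$ be the probability of an event determined by at most $9\cdot4^k$ observations. Let $\hat g_k$ be $U_n$ applied to the indicator of that event if $9\cdot4^k\le n$, and zero otherwise. Write $\delta(P):=\delta\{g(P)\}$ and $\hat\delta:=\delta(\hat g)$.
\begin{enumerate}
\item[(i)] For any sequence $g$, $\delta(g)=0$ if and only if $g_k\le1/16$ for all $k$. If $2^k\delta(g)<c_0$, then $g_k\le1/8$.
\item[(ii)] $|\delta(P)-\delta(P')|\le3H(P,P')$, where $H^2(P,P'):=\int(dP^{1/2}-dP'^{1/2})^2$.
\item[(iii)] $\pr_P\{|\hat\delta-\delta(P)|>xn^{-1/2}\}\le Ce^{-cx^2}$ for all $P\in\PP$, $n\ge1$ and $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (i) follows by induction. If $2^k\delta(g)<c_0$, then (\ref{rec}) gives $(g_k-1/16-c_0)_+^2\le2c_0$, so $g_k\le1/16+c_0+(2c_0)^{1/2}<1/8$.

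For two sequences $g$ and $g'$, put $e_k:=d_k'-d_k$, $\eta_k:=2^{-k}(g_k'-g_k)$ and $z_k:=g_k-1/16-2^kd_{k-1}$. Then $z_k,z_k'\le1$ and $z_k'-z_k=2^k(\eta_k-e_{k-1})$. On $(-\infty,1]$ the derivative of $z\mapsto z_+^2/2$ takes values in $[0,1]$ and is 1-Lipschitz. By the mean value theorem, $e_k$ is a convex combination of $e_{k-1}$ and $\eta_k$. Hence $|\delta(g')-\delta(g)|\le\sup_k|\eta_k|$. The total variation distance between $P^b$ and $P'^b$ is at most $b^{1/2}H(P,P')$, and (ii) follows. Taylor's theorem gives the sharper statement
\begin{equation}\label{err}
e_k=(1-\lambda_k)e_{k-1}+\lambda_k\eta_k+R_k,\qquad|R_k|\le2^{k-1}(\eta_k-e_{k-1})^2\ ,
\end{equation}
where $\lambda_k:=(z_k)_+\in[0,1]$ depends only on $g$.

For (iii), take $g=g(P)$ and $g'=\hat g$, so that the $\lambda_k$ are nonrandom. Let $x\ge1$ and $u:=xn^{-1/2}$. It suffices to show that $|\hat\delta-\delta(P)|\le27u$ with probability at least $1-Ce^{-cx^2}$. By (\ref{tail}) we may assume that $u\le1/25$. Choose $\ell\ge0$ with $1/50<2^\ell u\le1/25$. Then $9\cdot4^\ell\le n$.

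Define $L_{-1}:=0$ and $L_k:=(1-\lambda_k)L_{k-1}+\lambda_k\eta_k$. By (F1), $\E_Pe^{t\eta_k}\le e^{9t^2/(4n)}$ for $k\le\ell$. Each $L_k$ is a nonrandom convex combination of $0,\eta_0,\dots,\eta_k$, so it obeys the same bound by Jensen's inequality. Thus the event
\[
\max(|\eta_k|,|L_k|)\le u(5/4)^{\ell-k}\qquad\text{for all }0\le k\le\ell
\]
fails with probability at most $4\sum_{i\ge0}\exp\{-x^2(25/16)^i/9\}\le Ce^{-x^2/9}$.

On this event we show by induction that $|e_k-L_k|\le u$ for $k\le\ell$. This is true for $k=-1$. If it holds for all indices below $k$, then $|\eta_i-e_{i-1}|\le(13/4)u(5/4)^{\ell-i}$ for $i\le k$. By (\ref{err}),
\[
|e_k-L_k|\le\sum_{i\le k}|R_i|\le\frac12\Big(\frac{13}4\Big)^2\,2^\ell u^2\sum_{i\ge0}\Big(\frac{25}{32}\Big)^i\le25\cdot2^\ell u^2\le u\ .
\]
Hence $|e_\ell|\le2u$, and (\ref{tail}) gives $|\hat\delta-\delta(P)|\le2u+2^{-\ell-1}\le27u$.
\end{proof}

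\section*{Appendix C. Details for Theorem 1}

\subsection*{Centers and their interpolation}

We need three further lemmas.

\begin{lemma}\label{lem2}
Let $X$ be a random variable with $\pr(|X-a|\le r)\ge3/4$, and let $\mu$ be the root of the strictly decreasing function $\Lambda(z):=\E\arctan\{(X-z)/r\}$. Then $|\mu-a|\le2r$, and $|\Lambda(\mu\pm yr)|\ge y/23$ for $0\le y\le1$.
\end{lemma}

\begin{proof}
We have $\Lambda(a+2r)\le-\frac34\cdot\frac\pi4+\frac14\cdot\frac\pi2<0$, and likewise $\Lambda(a-2r)>0$. If $|z-\mu|\le r$, then $|X-z|\le4r$ with probability at least $3/4$. Hence $r|\Lambda'(z)|\ge\frac34\cdot\frac1{17}>\frac1{23}$.
\end{proof}

\begin{lemma}\label{lem3}
If $g_k(P)\le1/8$, then $X_k$ and $X_{k+1}$ satisfy the hypothesis of Lemma \ref{lem2} under $P$, with radii $r_k$ and $r_{k+1}$, and $|\mu_{k+1}-\mu_k|\le5r_k$. If $\hat g_k\le1/8$, then $|\hat\mu_{k+1}-\hat\mu_k|\le5r_k$.
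\end{lemma}

\begin{proof}
Take two independent copies of $X_{k+1}$, and compare each with a copy of $X_k$ computed from a block disjoint from both. The two copies differ by more than $r_k/2$ with probability at most $2g_k\le1/4$. Conditioning on one of them yields $a'$ with $\pr(|X_{k+1}-a'|\le r_k/2)\ge3/4$. Exchanging roles yields $a$ with $\pr(|X_k-a|\le r_k/2)\ge3/4$. For disjoint blocks, these two events and the event $|X_k-X_{k+1}|\le r_k/4$ occur together with positive probability. Hence $|a-a'|\le5r_k/4$, and Lemma \ref{lem2} gives $|\mu_{k+1}-\mu_k|\le2r_{k+1}+5r_k/4+2r_k\le5r_k$.

The last claim is trivial for $k\ge k_n$. For $k<k_n$, condition on the data. Draw the two copies from independent random index tuples, which may overlap. Draw the third tuple uniformly from the indices used by neither, which is possible because $n\ge9\cdot4^k$. The joint law of the third tuple and either of the others is invariant under permutations of $\{1,\dots,n\}$. It is therefore uniform on disjoint pairs, and the argument above applies with $\hat g_k$ in place of $g_k$.
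\end{proof}

\begin{lemma}\label{lem4}
Let $\delta\ge0$, and suppose that $|a_k|\le L2^{-k}$ whenever $2^k\delta<c_0$. On $[\delta,\infty)$ the series $\sum_{k\ge0}\chi(2^ks)a_k$ converges uniformly, is bounded by $2L$, and is $CL$-Lipschitz in $s$.
\end{lemma}

\begin{proof}
Only indices with $2^k\delta<c_0$ contribute, which gives the first two claims. Near any $s>0$ the sum is finite, and at most one $k$ has $\chi'(2^ks)\ne0$. The derivative is thus at most $L\sup|\chi'|$ in absolute value. Continuity extends the Lipschitz bound to $s=0$ when $\delta=0$.
\end{proof}

\subsection*{Proof of Theorem 1}

Fix $j$, and write $\delta=\delta_j(P)$ and $\hat\delta=\hat\delta_{j,n}$. Put $M_P(s):=\sum_k\chi(2^ks)\{\mu_{k+1}(P)-\mu_k(P)\}$, and define $\hat M$ in the same way from the $\hat\mu_k$. Then $\Psi_j(P)=M_P(\delta)$ and $S_{j,n}=\hat M(\hat\delta)$. By Lemmas \ref{lem1}(i), \ref{lem3} and \ref{lem4},
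\begin{equation}\label{lip}
M_P\text{ on }[\delta,\infty)\text{ and }\hat M\text{ on }[\hat\delta,\infty)\text{ are bounded by }10j\text{ and }Cj\text{-Lipschitz}.
\end{equation}
For $s>0$, let $\kappa=\kappa(s)$ be the smallest $k\ge0$ with $2^ks\ge c_0$. If $\kappa=0$, then $M_P(s)=0$. Otherwise, since $\mu_0=0$, the sum telescopes to
\begin{equation}\label{convex}
M_P(s)=\mu_{\kappa-1}+\chi(2^{\kappa-1}s)(\mu_\kappa-\mu_{\kappa-1})\ .
\end{equation}
The same identities hold for $\hat M$.

\begin{proof}[Proof of (a)]
The bound for $\hat\delta$ is Lemma \ref{lem1}(iii). Let $x\ge1$, $u:=xn^{-1/2}$ and $s:=\delta+u$, which is nonrandom. With probability at least $1-Ce^{-cx^2}$ we have $|\hat\delta-\delta|\le u$, and then (\ref{lip}) gives
\[
|S_{j,n}-\Psi_j(P)|\le|\hat M(s)-M_P(s)|+Cju\ .
\]
The first term on the right is zero if $\kappa=\kappa(s)=0$. Otherwise $2^{\kappa-1}(\delta+u)<c_0$. This implies $\kappa\le k_n$ and, by Lemma \ref{lem1}(i), $g_{\kappa-1}(P)\le1/8$.

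Let $k\in\{\kappa-1,\kappa\}$ and $y:=2^ku\le1$, so that $yr_k=ju$. By Lemmas \ref{lem2} and \ref{lem3}, the estimating function that defines $\mu_k$ is at least $y/23$ at $\mu_k-ju$ and at most $-y/23$ at $\mu_k+ju$. Hence $|\hat\mu_k-\mu_k|\le ju$ unless one of two $U$-statistics, with order $4^k$ and range of length $\pi$, deviates from its mean by at least $y/23$. By (F1) this has probability at most $4\exp(-cny^2/4^k)=4e^{-cx^2}$. Now (\ref{convex}) shows that $|\hat M(s)-M_P(s)|\le ju$ with probability at least $1-8e^{-cx^2}$.
\end{proof}

\begin{proof}[Proof of (b)]
The variables $2^k\{X_k-\psi(P)\}$, $k\ge0$, are tight. Therefore $\sup_kg_k(P)$, which is nonincreasing in $j$, is at most $1/16$ for large $j$. Lemma \ref{lem1}(i) gives the first assertion. If $\delta_j(P)=0$, then $\Psi_j(P)=\lim_k\mu_k$. By Lemmas \ref{lem2} and \ref{lem3}, $\pr_P(|X_k-\mu_k|\le3r_k)\ge3/4$ for every $k$. Since $X_k\to\psi(P)$ in probability, the limit is $\psi(P)$.

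By (a), with probability tending to one, $\hat\delta_{j,n}\le n^{-1/4}$ for $j=j(P)$, and $\hat\delta_{j,n}>n^{-1/4}$ for each of the finitely many positive integers $j<j(P)$. The selector is always finite, because on a given sample every $\hat g_k$ vanishes for large $j$.
\end{proof}

\begin{proof}[Proof of (c)]
Suppose first that $\delta>0$. Choose $N$ with $2^Nd_N>1$. This inequality persists when $(g_0,\dots,g_N)$ is perturbed slightly. It forces all later increments in (\ref{rec}) to vanish, as well as all terms of (\ref{par}) with $k\ge N$. In a Hellinger neighborhood of $P$ we therefore have
\[
\Psi_j=\sum_{k<N}\chi(2^kd_N)(\mu_{k+1}-\mu_k)\ ,
\]
a continuously differentiable function of $(g_k,\mu_k)_{k\le N}$. With probability tending to one, $S_{j,n}$ is the same function of $(\hat g_k,\hat\mu_k)_{k\le N}$. By the chain rule and the delta method, it suffices that each $\hat g_k$ and $\hat\mu_k$ be efficient. For $\hat g_k$ this is (F2).

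For $\hat\mu_k$, let $f_z:=\arctan\{(X_k-z)/r_k\}$, which is bounded together with its first two derivatives in $z$. Let $\beta:=-\partial_z\E_Pf_z>0$, evaluated at $z=\mu_k=\mu_k(P)$. Strict monotonicity in $z$ shows that $\hat\mu_k\to\mu_k$ in probability, and that $\mu_k(\tilde P_m)\to\mu_k$ whenever $\tilde P_m$ approaches $P$. The mean value theorem then gives
\[
\hat\mu_k-\mu_k=\frac{U_nf_{\mu_k}}{\beta+\op(1)}\ ,\qquad\mu_k(\tilde P_m)-\mu_k=\frac{\E_{\tilde P_m}f_{\mu_k}}{\beta+o(1)}\ ,
\]
and (F2) applies again.

Now suppose that $\delta=0$, so that $\Psi_j(P)=\psi(P)$. We use one observation twice. If a sequence of laws converges weakly to a law symmetric about zero, then the roots in $z$ of $\E\arctan\{(X-z)/j\}=0$ converge to zero. Indeed, for $z\ne0$ the limiting expectation is nonzero and has the sign of $-z$.

\emph{Differentiability.} Let $\tilde P_m$ approach $P$ with score $h$ at speed $t_m$. By Lemma \ref{lem1}(ii), $\delta_j(\tilde P_m)=O(t_m)$. Fix $\zeta>0$ and put $s_m:=\delta_j(\tilde P_m)+\zeta t_m$. For $k\in\{\kappa(s_m)-1,\kappa(s_m)\}$, the product $2^kt_m$ is bounded away from zero and infinity. By (F3) and the observation,
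\[
\mu_k(\tilde P_m)=\psi(P)+t_mP(\phi_Ph)+o(t_m)\ .
\]
By (\ref{convex}), the same expansion holds for $M_{\tilde P_m}(s_m)$. By (\ref{lip}), this quantity is within $Cj\zeta t_m$ of $\Psi_j(\tilde P_m)$. Since $\zeta$ is arbitrary, $\Psi_j$ is pathwise differentiable at $P$ with EIF $\phi_P$.

\emph{Linearity.} Fix $i\ge0$, and let $k=k_n-i$ and $b=4^k$. For large $n$, $4^{-i}/9<b/n\le4/9$. Let $X_k^*$ be $T_b$ computed from a random subsample, and $\bar\phi^*$ the mean of $\phi_P$ over that subsample. Unconditionally the subsample has law $P^b$, so $b^{1/2}\{X_k^*-\psi(P)-\bar\phi^*\}=\op(1)$. By Markov's inequality, its conditional probability of exceeding any fixed level in absolute value is also $\op(1)$. Along any subsequence on which $b/n$ converges, (F4) then shows that the conditional law of $b^{1/2}\{X_k^*-\psi(P)-P_n\phi_P\}$ converges in probability to a centered, possibly degenerate, normal law. By the observation,
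\begin{equation}\label{top}
\hat\mu_{k_n-i}=\psi(P)+P_n\phi_P+\op(n^{-1/2})\qquad\text{for each fixed }i\ge0\ .
\end{equation}
By (a), $\hat\delta=\Op(n^{-1/2})$. If $\hat\delta=0$, then $S_{j,n}=\hat\mu_{k_n}$, and otherwise (\ref{convex}) applies. So for every $\zeta>0$ there is a fixed $i_0$ such that, with probability at least $1-\zeta$ for large $n$, $S_{j,n}$ is a convex combination of $\hat\mu_{k_n-i_0},\dots,\hat\mu_{k_n}$. Thus $S_{j,n}$ has the expansion (\ref{top}). The final claim of (c) follows from (b).
\end{proof}

\subsection*{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor1}]
Necessity is Theorem \ref{thm1} with $\Gamma_j=\delta_j$. For sufficiency, select the first $j\le n$ whose estimate of $\Gamma_j$ is at most $n^{-1/4}$ in absolute value, or $j=1$ if there is none. Report the corresponding estimate of $\Psi_j$, using the efficient one in case (b). With probability tending to one, the selected index is the first $j$ with $P\in\M_j$.
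\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For $P\in\M$ and all $k\ge0$, the $L^2$ norm of $X_k-X_{k+1}$ is at most $(3/2)B2^{-k}$. Markov's inequality gives $g_k(P)\le36B^2/j^2$, which equals $1/16$ for $j=24B$. Hence $\delta_{24B}=0$ on $\M$, and Theorem \ref{thm1} applies.
\end{proof}

\section*{Appendix D. Details for Theorem 2}

The index is a pair $i=(j,l)$ of positive integers. In this appendix $C$ may depend on $j$, but on nothing else. Choose $\alpha'\in(0,\alpha)$ with $z_{\alpha'}\le(1+\epsilon/2)z_\alpha$. We will choose $x\ge1$ and then $K=4^q\ge4$, depending only on $(j,\alpha,\epsilon)$.

\subsection*{The parameters}

Let $Z_k:=S_{j,4^k}$, $\nu_k:=\E_PZ_k$ and $\omega_k^2:=4^k\var_PZ_k$. Given $4^{k+1}$ observations, let $\bar Z_k$ be the average of $Z_k$ over their four consecutive quarters, and put $\Delta_k:=2^k(Z_{k+1}-\bar Z_k)$. By Theorem \ref{thm1}(a), the fourth moments of $2^k\{Z_k-\Psi_j(P)\}$ and of $\Delta_k$ are at most $C$ for every $P\in\PP$. In particular, $\omega_k\le\bar\omega$ for a constant $\bar\omega$ that depends only on $j$.

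We apply Lemma \ref{lem1} to new events. Those with index below $l+q$ are empty. For $k\ge l$, the event with index $k+q$ is that at least one of $K$ copies of $\Delta_k$, computed from disjoint blocks, exceeds $1/K$ in absolute value. It involves $4\cdot4^{k+q}$ observations. Let $\gamma=\gamma_{j,l}(P)$ and $\hat\gamma=\hat\gamma_{j,l}$ be the resulting breakdown scale and its estimate.

Call $k\ge l$ \emph{certified} if $2^{k+q}\gamma<c_0$. For such $k$, Lemma \ref{lem1}(i) gives $\{1-\pr_P(|\Delta_k|>1/K)\}^K\ge7/8$, and hence $\pr_P(|\Delta_k|>1/K)\le1/K$. By H\"older's inequality,
\begin{equation}\label{small}
|\E_P\Delta_k|\le CK^{-3/4},\qquad(\E_P\Delta_k^2)^{1/2}\le CK^{-1/4}\ .
\end{equation}
Since $\E_P\Delta_k=2^k(\nu_{k+1}-\nu_k)$ and $2^q=K^{1/2}$, we get $|\nu_{k+1}-\nu_k|\le CK^{-1/4}2^{-(k+q)}$. By Lemma \ref{lem4},
\[
\nu(s):=\nu_l+\sum_{k\ge l}\chi(2^{k+q}s)(\nu_{k+1}-\nu_k)
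\]
is $CK^{-1/4}$-Lipschitz on $[\gamma,\infty)$. Define $\Phi_i(P):=\nu(\gamma)$. This is a convex combination or a limit of the $\nu_k$, so it lies in $[-10j,10j]$.

\subsection*{The intervals}

If $n<K4^l$, take $I_{i,n}:=[-10j,10j]$. Otherwise let $k^*$ be the largest $k$ with $K4^k\le n$, and let $n'$ be the largest multiple of $4^{k^*}$ not exceeding $n$. Then $n'\ge(1-1/K)n$.

For $l\le k\le k^*$, let $\hat\nu_k$ be the average of $Z_k$ over the consecutive blocks of the first $n'$ observations. Let $\hat\omega_k^2$ be the smaller of $\bar\omega^2$ and $U_n\{4^k(Z_k-Z_k')^2/2\}$, where $Z_k$ and $Z_k'$ use disjoint blocks.

Put $u:=xn^{-1/2}$ and $\hat s:=\hat\gamma+u$, and let $k(s)$ be the smallest $k\ge l$ with $2^{k+q}s\ge c_0$. Because $2^{k^*+q}>n^{1/2}/2$, we have $k(s)\le k^*$ for $s\ge u$. For such $s$ we can therefore define $\hat\nu(s)$ by substituting $\hat\nu_k$ for $\nu_k$. Set
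\[
I_{i,n}:=\hat\nu(\hat s)\pm\frac{z_{\alpha'}\,\hat\omega_{k(\hat s)}+\epsilon/2}{(n')^{1/2}}\ .
\]
The length bound in (a) is immediate.

\subsection*{Proof of Theorem 2}

\begin{proof}[Proof of (a)]
Fix $P\in\PP$ and $n\ge K4^l$. Put $s_0:=\max(\gamma,u)$, $k_1:=k(s_0)$ and $\mathcal K:=\{k:\max(l,k_1-3)\le k\le k_1\}$, all of which are nonrandom. Every $k\in\mathcal K$ below $k_1$ is certified.

The event $\mathcal E:=\{|\hat\gamma-\gamma|\le u\}$ has probability at least $1-Ce^{-cx^2}$. On $\mathcal E$ we have $s_0\le\hat s\le\gamma+2u\le3s_0$, and so $k_1-2\le k(\hat s)\le k_1$. Telescoping as in (\ref{convex}) shows that $\hat\nu(\hat s)-\nu(\hat s)$ is a convex combination of the errors $\hat\nu_k-\nu_k$, $k\in\mathcal K$. Also $|\nu(\hat s)-\Phi_i(P)|\le CK^{-1/4}u$.

Let $k\in\mathcal K$ with $k<k_1$. The difference $\hat\nu_{k+1}-\hat\nu_k$ is $2^{-k}$ times an average of $n'/4^{k+1}$ independent copies of $\Delta_k$. By (\ref{small}), its standard deviation is at most $CK^{-1/4}(n')^{-1/2}$. The variable $2^{k+1}\bar Z_k$ has standard deviation $\omega_k$, so (\ref{small}) also gives $|\omega_{k+1}-\omega_k|\le CK^{-1/4}$. For all $k\in\mathcal K$, (F1) gives
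\[
\E_P(\hat\omega_k-\omega_k)^2\le\E_P|\hat\omega_k^2-\omega_k^2|\le CK^{-1/2}\ .
\]
Put $\xi:=(n')^{1/2}(\hat\nu_{k_1}-\nu_{k_1})$. As $\mathcal K$ has at most four elements, these bounds yield a random variable $R\ge0$ with $\E_PR\le CxK^{-1/4}$ such that, on $\mathcal E$,
\[
\big|(n')^{1/2}\{\hat\nu(\hat s)-\Phi_i(P)\}-\xi\big|+|\hat\omega_{k(\hat s)}-\omega_{k_1}|\le R\ .
\]
The variable $\xi$ is a normalized sum of at least $K$ independent, identically distributed centered terms, with variance $\omega_{k_1}^2$ and third absolute moment at most $C$. Lindeberg's replacement argument, applied to an indicator smoothed over a width $\epsilon/4$, gives
\[
\pr_P(|\xi|>z_{\alpha'}\omega_{k_1}+\epsilon/4)\le\alpha'+C\epsilon^{-3}K^{-1/2}\ .
\]
By Markov's inequality for $R$, the probability that $I_{i,n}$ misses $\Phi_i(P)$ is at most
\[
\alpha'+Ce^{-cx^2}+C\epsilon^{-3}K^{-1/2}+C(1+z_{\alpha'})\epsilon^{-1}xK^{-1/4}\ .
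\]
Choose $x$, and then $K$, so that this is at most $\alpha$. We also take $K$ large enough that $(1-1/K)^{-1/2}\le(1+\epsilon)/(1+\epsilon/2)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $P\in\M$ and $j=j(P)$. By Theorem \ref{thm1}(c), $S_{j,n}=\psi(P)+P_n\phi_P+\op(n^{-1/2})$. The linear terms cancel in $\Delta_k$, so $\Delta_k\to0$ in probability. By Lemma \ref{lem1}(i), there is a smallest $l=l(P)$ with $\gamma_{j,l}(P)=0$. For $i(P):=(j,l)$ we have $\Phi_{i(P)}(P)=\lim_k\nu_k=\Psi_j(P)=\psi(P)$.

Let $l_n$ be the smallest $l$ with $\hat\gamma_{j_n,l}\le n^{-1/4}$, and put $i_n:=(j_n,l_n)$. As in the proof of Theorem \ref{thm1}(b), $\pr_P\{i_n=i(P)\}\to1$.

For the index $i(P)$ we have $\hat s=\Op(n^{-1/2})$, and so $k^*-k(\hat s)=\Op(1)$. By uniform integrability, $2^k\{Z_k-\psi(P)-P_{4^k}\phi_P\}\to0$ in $L^2$ as $k\to\infty$. Replacing $Z_k$ by $P_{4^k}\phi_P$ therefore changes the $U$-statistic in $\hat\omega_k^2$ by $o(1)$ in $L^1$. After this replacement, that $U$-statistic is exactly the sample variance of $\phi_P(O_1),\dots,\phi_P(O_n)$. It follows that $\hat\omega_{k(\hat s)}\le\sigma_P+\op(1)$. The length bound follows from the choices of $\alpha'$ and $K$.
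\end{proof}

\section*{Appendix E. Details for Proposition 1}

\begin{proof}
The path is differentiable in quadratic mean, with score $h_t=A\{Y-\bar Q_t(W)\}/\bar G(W)$. Put $V_t:=\bar Q_t(1-\bar Q_t)$, and let $\phi_t$ be the influence function in (\ref{ctmle}) at $P^{(t)}$. The adaptive propensity score at $P^{(t)}$ is $\E(\bar G\mid\bar Q_t)$. Direct calculation gives
\[
\frac d{dt}\psi(P^{(t)})=\E\Big(\frac{V_t}{\bar G}\Big),\qquad P^{(t)}(\phi_th_t)=\E\Big\{\frac{V_t}{\E(\bar G\mid\bar Q_t)}\Big\}\ .
\]
Since $V_t$ is a positive function of $\bar Q_t$, the conditional Jensen inequality shows that the second quantity is strictly smaller than the first, unless $\bar G$ is almost surely a function of $\bar Q_t$. The pair $(\bar Q_t,\bar G)$ is the image of $(\bar Q,\bar G)$ under a diffeomorphism of $(0,1)^2$, so its derivative has rank two on an open set. Its law therefore has a nonzero absolutely continuous part and cannot be carried by a graph. The inequality is thus strict for every $t$.

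Suppose that (\ref{ctmle}) holds at $P^{(t_0)}$. By Theorem \ref{thm1}, for some positive integer $j$ the function $t\mapsto\Psi_j(P^{(t)})-\psi(P^{(t)})$ vanishes at $t_0$ and has a strictly negative derivative there. So $t_0$ is an isolated zero of that function. Each of these countably many functions has at most countably many isolated zeros.
\end{proof}

\end{document}
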